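# Universal Leader Sets for Strong Target Control of Random Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuators are often installed in a network before it is known which agents will have to be controlled. We call a leader set $p$-universal if it controls every set of at most $p$ targets for all admissible weights. For a random regular undirected graph on $n$ vertices, of fixed degree at least three, we prove that with high probability $O(p\log(en/p))$ randomly placed leaders are $p$-universal for arbitrary nonzero edge weights. For $2\le p\le n^\gamma$, with $\gamma<1/2$ fixed, we prove a matching lower bound for every placement, so the optimal number is $\Theta(p\log n)$. The lower bound holds even for symmetric positive edge weights, with free diagonal entries. For all other $p$ we prove a lower bound of order $p$.

## I. Introduction

A network of dynamical agents is usually steered through a few of its nodes, the leaders. Its interconnection graph is often known when its coupling strengths are not. Structural controllability [1] deals with this uncertainty by asking for controllability for almost all weights, and strong structural controllability [2] asks for it for all nonzero weights. When the diagonal entries are free, the strong property holds exactly if the leaders form a zero forcing set [3]. This is expensive: in a random regular graph, such a set contains a positive fraction of all nodes [10], [11].

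Target control [4], [5] lowers the cost by steering only some of the agents. Van Waarde, Camlibel and Trentelman [6] showed that distances can certify strong target control of agents arbitrarily far from the leaders, and posed the problem of finding a smallest leader set for given targets. Related distance bounds appear in [7], [8], and a further sufficient test in [9].

If the targets are given, one can always actuate them directly. Control from a distance suggests a stronger possibility: one small leader set might serve *all* small target sets. The cost of strong control would then be set by the number of agents steered at one time, and only weakly by the size of the network. We prove that this is so in almost every regular network of fixed degree $\Delta\ge3$. The paper makes three contributions.

1. We show that $O(p\log(en/p))$ random leaders control every set of $p$ targets, for all nonzero weights (Theorem 1).
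2. For an arbitrary undirected graph, we give a sufficient combinatorial condition for the existence of constant, symmetric, positive edge weights, with suitable diagonal entries, that destroy target controllability (Theorem 5). It requires no symmetry of the graph.
3. We use this condition to show that, in almost every $\Delta$-regular graph, every placement needs $\Omega(p\log n)$ leaders when $2\le p\le n^\gamma$ and $\gamma<1/2$ is fixed, and $\Omega(p)$ leaders for all $p$ (Theorem 6).

The lower bounds concern target controllability itself, so no sharper controllability test can circumvent them.

The problem connects the zero forcing number, at $p=n$, with the metric dimension, which gives an upper bound at $p=2$ for the matrix class of [6]. The metric dimension of binomial random graphs is studied in [12]. The dual problem is observability of sparse initial states, considered for a given system in [13], and the order $p\log(n/p)$ is familiar from compressed sensing [14].

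Three ideas in the proofs come from elsewhere. Deriving uniqueness from nearly optimal expansion goes back to expander codes [15]. Using expansion to find room for disjoint trees is in the spirit of [16]. Perturbing a matrix on a subgraph by the implicit function theorem is a standard method for inverse eigenvalue problems [17].

Section II fixes notation and Section III formulates the problem. Section IV contains the results and their proofs, and Section V concludes.

## II. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $V=\{1,\dots,n\}$. We write $d(\cdot,\cdot)$ for the distance between vertices or sets, and $B_t(A)=\{v: d(A,v)\le t\}$. The $v$th unit vector is $e_v$. Logarithms are natural unless a base is shown.

### A. Matrix classes

The qualitative class $\mathcal Q(G)$ consists of the real $n\times n$ matrices $X$ such that, for $i\ne j$, we have $X_{ij}\neq0$ exactly when $\{i,j\}\in E$. The diagonal is free and symmetry is not required.

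The distance-information preserving class $\mathcal Q_d(G)$ of [6] consists of those $X\in\mathcal Q(G)$ with $(X^k)_{ij}\ne0$ whenever $d(i,j)=k$. We let $\mathcal Q_+(G)$ be the set of symmetric matrices in $\mathcal Q(G)$ that are positive on the edges. Positive path weights cannot cancel, so
$$\mathcal Q_+(G)\subseteq\mathcal Q_d(G)\subseteq\mathcal Q(G).$$

### B. Systems on graphs

Given leaders $V_L$ and targets $V_T$, consider
$$\dot x=Xx+Uu,\qquad y=Hx,$$
where $U$ has columns $e_v$, $v\in V_L$, and $H$ has rows $e_v^T$, $v\in V_T$. The triple $(G;V_L;V_T)$ is *targeted controllable* with respect to a subclass $\mathcal Q_s\subseteq\mathcal Q(G)$ if this system is output controllable for all $X\in\mathcal Q_s$.

By the rank test for output controllability [5], [6], this fails exactly when there are $X\in\mathcal Q_s$ and $z\ne0$, supported in $V_T$, with
$$z^TX^ke_v=0\qquad\text{for all }v\in V_L,\ k\ge0. \tag{1}$$

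### C. Random regular graphs

Fix $\Delta\ge3$ and put $b=\Delta-1$. In a $\Delta$-regular graph, $|B_t(A)|\le3b^t|A|$. Let $G_{n,\Delta}$ be a uniformly random $\Delta$-regular graph. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$ with $\Delta n$ even.

In the *pairing model*, each vertex has $\Delta$ half-edges, and these are paired uniformly at random. Pairs may be revealed one at a time, and a half-edge is *free* until its pair is revealed. We use three known facts.

- **(R1)** A graph property that holds whp in the pairing model holds whp in $G_{n,\Delta}$ [18].
- **(R2)** For every $\delta>0$ there is $\eta_0>0$ such that whp $|B_1(A)|\ge(b-\delta)|A|$ for all $A$ with $|A|\le\eta_0n$ [19, Thm. 4.16].
- **(R3)** There is $\alpha>0$ such that whp $|B_1(A)|\ge(1+\alpha)|A|$ for all $A$ with $|A|\le n/2$ [20].

We also use two Chernoff bounds. A binomial variable with mean $\mu$ is at least $k>0$ with probability at most $(e\mu/k)^k$, and at most $\mu/2$ with probability at most $e^{-\mu/8}$.

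## III. Problem statement

**Definition 1.** A leader set $V_L$ is *$p$-universal* for $\mathcal Q_s$ if $(G;V_L;V_T)$ is targeted controllable with respect to $\mathcal Q_s$ for every $V_T$ with $|V_T|\le p$. The smallest size of such a set is denoted by $\ell_p(\mathcal Q_s)$.

The leaders are chosen first. Both the targets and the weights may then depend on them. The number $\ell_p$ is nondecreasing in $p$ and in the class. Both $\ell_n(\mathcal Q(G))$ and $\ell_n(\mathcal Q_d(G))$ equal the zero forcing number [3], [6].

**Problem 1.** Determine the order of $\ell_p$ for a typical regular graph.

**Problem 2.** Find $p$-universal leader sets of that order.

## IV. Main results

Section IV-A proves the upper bound. Section IV-B constructs weights for which target control fails, and Section IV-C uses them to prove the lower bounds. Section IV-D treats leader selection and draws some consequences.

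### A. A sufficient number of leaders

**Theorem 1.** *For every $\Delta\ge3$ there is $C>0$ such that whp $G=G_{n,\Delta}$ has the following property. For every $1\le p\le n$, a uniformly random set of*
$$m(p)=\min\{n,\lceil Cp\log(en/p)\rceil\}$$
*vertices is $p$-universal for $\mathcal Q(G)$ with probability at least $1-(en/p)^{-p}$.*

We say that a vertex $v$ *resolves* a nonempty set $S$ if there is exactly one path of length $d(v,S)$ from $v$ to $S$. In particular, each vertex of $S$ resolves $S$.

**Example 1.** Consider the path with vertices $1,\dots,5$. Vertex $1$ resolves every set. Vertex $3$ resolves $\{1,4\}$ but not $\{1,5\}$. Indeed, $\{3\}$ is not 2-universal, since the adjacency matrix and $z=e_1-e_5$ satisfy (1).

The proof of Theorem 1 uses three lemmas. The first is a form of the distance argument in [6], [7].

**Lemma 2.** *If every nonempty set of at most $p$ vertices is resolved by a leader, then $V_L$ is $p$-universal for $\mathcal Q(G)$.*

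**Proof.** Let $z\neq0$ have support $S$ with $|S|\le p$. Let $v\in V_L$ resolve $S$, and put $k=d(v,S)$. Then $z^TX^ke_v$ is the product of the weights on the unique shortest path and the entry of $z$ at its end. Hence (1) fails. ∎

The second lemma says that balls grow with only a small *total* loss until they reach linear size. Iterating (R2) does not give this, because it loses a constant factor at every step.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there is $\eta\in(0,1/6]$ such that whp in $G_{n,\Delta}$*
$$|B_{i+1}(A)\setminus B_i(A)|\ge(1-\varepsilon)(b-1)b^i|A| \tag{2}$$
*for all $A\subseteq V$ and $i\ge0$ with $b^{i+1}|A|\le\eta n$. Consequently,*
$$|B_t(A)|\ge(1-\varepsilon)b^t|A|\qquad\text{whenever }b^t|A|\le\eta n. \tag{3}$$

**Proof.** Fix $A$ of size $a\ge1$ and put $y_i=b^ia$. Explore the pairing model from $A$. In round $i\ge0$, reveal the partners of the free half-edges at distance $i$ from $A$. Call a pair a *collision* if the partner belongs to a vertex already discovered, and let $\xi_i$ count the collisions in round $i$.

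Suppose $y_i\le\eta n$ with $\eta$ small. Round $i$ reveals at most $\Delta y_i$ pairs, and at most $3by_i\le n/2$ vertices have been discovered by its end. Each pair is therefore a collision with conditional probability at most $6by_i/n$. Put
$$K_0=6e\Delta b,\qquad k_i=y_i\big(b^{-i/2}+K_0\sqrt{y_i/n}\big).$$
Then
$$\Pr(\xi_i\ge k_i)\le\Big(\frac{K_0y_i^2}{nk_i}\Big)^{k_i}\le\exp\Big(-\tfrac12ab^{i/2}\log\frac n{y_i}\Big).$$
Since $n/y_i\ge e$, we have $\log(en/a)\le(2+i\log b)\log(n/y_i)$. So for $i\ge i_0$, with $i_0$ a large constant, this probability is at most $(en/a)^{-3a}$.

There are at most $(en/a)^a$ sets of size $a$, and at most $en/a$ relevant values of $i$. Moreover,
$$\sum_{a=1}^n(en/a)^{-a}\to0, \tag{4}$$
because each term tends to zero and is at most $e^{-a}$. Thus whp $\xi_i<k_i$ for all $A$ and all $i\ge i_0$ with $y_i\le\eta n$. Summing over these $i$ gives
$$\sum_i\xi_i/y_i\le4b^{-i_0/2}+4K_0\sqrt\eta\le\varepsilon/6, \tag{5}$$
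provided $i_0$ is large and $\eta$ is small.

Let $n_i$ be the number of vertices at distance $i$ from $A$. Choose $\delta$ small in terms of $i_0$ and $\varepsilon$, and decrease $\eta$ accordingly. For $i\le i_0$, (R2) gives
$$n_{i+1}\ge(b-1-\delta)(b-\delta)^ia\ge(1-\varepsilon/2)(b-1)y_i.$$
For $i>i_0$, each vertex at distance $i$ has $b$ free half-edges when it is discovered. Each of these leads to a new vertex unless a collision uses it. Hence $n_{i+1}\ge bn_i-\xi_{i-1}-2\xi_i$.

By (5), the ratio $n_{i+1}/y_i$ therefore falls by at most $\varepsilon/2$ in total after $i_0$. This proves (2), and summation gives (3). ∎

From now on we fix $\varepsilon=1/(16b)$ and the corresponding $\eta$.

**Lemma 4.** *Let $G$ be $\Delta$-regular and satisfy (2), and put $\rho=\eta/(6\Delta b^2)$. Every nonempty $S$ with $|S|\le\rho n$ is resolved by at least $\rho n$ vertices.*

**Proof.** Consider the edges from distance $i$ to distance $i+1$ from $S$. Let $\alpha_i$ count those whose inner end resolves $S$, and let $\beta_i$ count the others. Give the former weight $1$ and the latter weight $\omega=2b/(b-1)$.

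At every vertex outside $S$, the outgoing weight is at most $b$ times the incoming weight. Indeed, a vertex with one incoming edge resolves $S$ exactly when its predecessor does, and it has at most $b$ outgoing edges. A vertex with several incoming edges receives weight at least $2$ and sends at most $(b-1)\omega=2b$. Therefore
$$\alpha_t+\omega\beta_t\le\Delta b^t|S|.$$

Take the largest $t$ with $b^{t+1}|S|\le\eta n$. By (2), $\alpha_t+\beta_t\ge(1-\varepsilon)(b-1)b^t|S|$. Eliminating $\beta_t$ gives
$$(\omega-1)\alpha_t\ge\big(2b(1-\varepsilon)-b-1\big)b^t|S|\ge\tfrac12b^t|S|.$$
Since $\omega-1\le3$, at least $\alpha_t/\Delta\ge b^t|S|/(6\Delta)\ge\rho n$ vertices resolve $S$. ∎

**Proof of Theorem 1.** Take $C=2/\rho$. The claim is trivial if $m(p)=n$. Otherwise $p\le\rho n$, and there are at most $(en/p)^p$ nonempty sets of size at most $p$. By Lemma 4, the probability that some such set is resolved by no leader is at most
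$$(en/p)^pe^{-\rho m(p)}\le(en/p)^{-p}.$$
Lemma 2 completes the proof. ∎

### B. Weights that destroy target controllability

A tie between shortest paths allows one coefficient in (1) to cancel. To disprove target controllability, all coefficients must cancel at all leaders, with every edge present. In Example 1 a symmetry of the graph achieves this. The next theorem achieves it by tuning the weights.

A *signed forest* consists of vertex-disjoint rooted trees, each carrying a sign $\pm1$ that its vertices inherit. The *depth* of a vertex is its distance from its root in the forest. The parent of $v$ is $\pi(v)$. For $Z\subseteq V$, a *port* is a vertex outside $Z$ with a neighbour in $Z$.

**Theorem 5.** *Let $G$ be an undirected graph, let $Z\subsetneq V$, and let $F$ be a signed spanning forest of $G-Z$ with root set $S$. Suppose that, for some integers $D\ge2$ and $\kappa\ge1$, the following hold.*

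- *(a) We have $d(S,Z)\ge D$, all ports have depth $D-1$, and all depths are less than $D+\kappa$.*
- *(b) Each port has exactly one neighbour in $Z$. Each vertex of $Z$ that is adjacent to a port is adjacent to ports of both signs.*
- *(c) There is a set $N_0$ of vertices of depth less than $D$ that contains all ports and is closed under taking parents. For each port $a$ there is a set $\Theta_a$ of $\kappa$ vertices outside $N_0$ with parents in $N_0$. Each $u\in\Theta_a$ has an ancestor whose subtree contains $a$ and no other port.*

*Then there are $X\in\mathcal Q_+(G)$ and $z$ with support $S$ such that $z^TX^ke_y=0$ for all $y\in Z$ and $k\ge0$.*

The idea is to use the diagonal to confine $z$ to $D+\kappa$ eigenvectors. The distance condition and the two signs take care of $D$ of them. The vertices in $\Theta_a$ supply one parameter for each of the others.

**Proof.** Put $N=V\setminus Z$, $r=D+\kappa$ and $q(\zeta)=\prod_{j=0}^{r-1}(\zeta-j)$. Let $z\in\mathbb R^N$ equal the sign at each root and zero elsewhere. By (c), the sets $\Theta_a$ are disjoint. Let $\Theta$ be their union.

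*Step 1: the diagonal.* Label the vertices of $N$ by numbers in $\{0,\dots,r-1\}$ as follows. A vertex of $N_0$ gets its depth. Each set $\Theta_a$ gets the labels $D,\dots,r-1$, one per vertex. Every other vertex, in order of depth, gets a label not used by its ancestors, which is possible by (a). Labels are then distinct along every path from a root.

Consider matrices $M\in\mathbb R^{N\times N}$ supported on the diagonal and the edges of $G-Z$. Let $M^*$ have the labels on its diagonal, entries $M^*_{v,\pi(v)}=1$, and zeros elsewhere.

Suppose $M$ differs from $M^*$ only on the diagonal, and let $v_0,\dots,v_k=v$ be the path from a root to $v$. For every polynomial $f$, summing over walks gives the divided difference
$$(f(M)z)_v=z_{v_0}\,f[M_{v_0v_0},\dots,M_{v_kv_k}]. \tag{6}$$
Hence $q(M^*)z=0$. At $M^*$, the Jacobian of $q(M)z$ with respect to the diagonal is triangular, with diagonal entries
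$$z_{v_0}\,q'(M^*_{vv})\Big/\prod_{i<k}(M^*_{vv}-M^*_{v_iv_i})\ne0.$$
By the implicit function theorem, for all off-diagonal entries near those of $M^*$ there is a smooth choice of diagonal with $q(M)z=0$. We always make this choice below.

Let $q_0,\dots,q_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$, and put $\psi_j=q_j(M)z$. Then
$$z=\sum_j\psi_j,\qquad M\psi_j=j\psi_j.$$

*Step 2: the equations at $Z$.* Let $Y$ be the set of vertices of $Z$ adjacent to a port. By (6), $(M^{D-1}z)_a$ is close to the sign of $a$ for each port $a$. Define $L\in\mathbb R^{Y\times N}$ by
$$L_{ya}=\frac1{n_{ya}\,|(M^{D-1}z)_a|}$$
for ports $a$ adjacent to $y$, and by zero elsewhere. Here $n_{ya}$ is the number of ports adjacent to $y$ that have the sign of $a$.

By (b), $LM^{D-1}z=0$. Also $LM^kz=0$ for $k<D-1$, because ports have distance at least $D-1$ from $S$. Put
$$\Psi=(L\psi_j)_{j=D}^{r-1}.$$
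If $\Psi=0$, then $\sum_{j<D}j^kL\psi_j=0$ for $k=0,\dots,D-1$. This Vandermonde system forces all $L\psi_j$ to vanish. Thus
$$\Psi=0\quad\Longrightarrow\quad LM^kz=0\ \text{ for all }k\ge0. \tag{7}$$

*Step 3: tuning.* Keep $M_{v,\pi(v)}=1$. Put $M_{\pi(v),v}=\tau$ for the non-roots $v\in N_0$, and $M_{\pi(u),u}=w_u$ for $u\in\Theta$, with $\tau$ and $w$ small. All other off-diagonal entries remain zero.

Let $M_0$ be the principal submatrix on $N_0$. Its eigenvalues lie near $\{0,\dots,D-1\}$. For $j\ge D$, the eigenvector equation therefore gives
$$\psi_j|_{N_0}=\sum_{u\in\Theta}w_u\,\psi_j(u)\,(jI-M_0)^{-1}e_{\pi(u)}. \tag{8}$$
So at $w=0$ we have $\Psi=0$ and
$$\frac{\partial(L\psi_j)_y}{\partial w_u}=\psi_j(u)\sum_{\text{ports }a'}L_{ya'}\big[(jI-M_0)^{-1}\big]_{a',\pi(u)}. \tag{9}$$

We evaluate the two factors in (9) for $u\in\Theta_a$. At $w=0$, equation (8) gives $(j-M_{uu})\psi_j(u)=\psi_j(\pi(u))=0$. Hence $\psi_j(u)=0$ for $j\ge D$, unless $j$ is the label of $u$. For that $j$, formula (6) shows that
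$$\psi_j(u)\longrightarrow\frac{\operatorname{sign}(a)}{\prod_{i=0}^{\operatorname{depth}(u)-1}(j-i)}\qquad(\tau\to0),$$
and the denominator is positive.

For the second factor, note that the graph of $M_0$ is a forest. The $(a',v)$ entry of $(jI-M_0)^{-1}$ is zero if $a'$ and $v$ lie in different trees. Otherwise, by Cramer's rule, it is the product of the entries of $M_0$ along the path from $a'$ to $v$, times the principal minor of $jI-M_0$ off that path, divided by $\det(jI-M_0)$.

As $\tau\to0$, this ratio of determinants tends to $\prod_x(j-\operatorname{depth}(x))^{-1}>0$, where $x$ runs over the path. The product along the path is
$$\tau^{\operatorname{depth}(v)-\operatorname{depth}(a'\wedge v)},$$
where $a'\wedge v$ is the deepest common ancestor. For $v=\pi(u)$, condition (c) says that this exponent is strictly smallest at $a'=a$.

Consequently, after its columns are multiplied by suitable positive numbers, the Jacobian (9) converges as $\tau\downarrow0$. In the limit, column $u\in\Theta_a$ is $\operatorname{sign}(a)$ times the unit vector indexed by the neighbour of $a$ in $Z$ and the label of $u$. By (b), every unit vector occurs with both signs.

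The limit matrix thus has full row rank and a strictly positive kernel vector. Both properties persist for small $\tau>0$, and we fix such a $\tau$. Near $w=0$, the set $\{w:\Psi=0\}$ is then a manifold with a strictly positive tangent vector. It contains a small strictly positive point $w^*$ at which $\partial\Psi/\partial w$ still has full row rank.

*Step 4: the remaining edges.* Put $M_{\pi(v),v}=\delta$ for all remaining non-roots $v$. Define $g_v=1$ at the roots and $g_v=g_{\pi(v)}M_{\pi(v),v}$ elsewhere. For each edge $\{v,v'\}$ of $G-Z$ outside $F$, put
$$M_{vv'}=\delta^r/g_v,\qquad M_{v'v}=\delta^r/g_{v'}.$$
The power of $\delta$ in $g_v$ is less than $r$. These entries are therefore smooth in $(w,\delta)$ near $(w^*,0)$ and vanish at $\delta=0$. The implicit function theorem gives $w>0$ and $\delta>0$ with $\Psi=0$.

With $\Gamma=\operatorname{diag}(g_v)$, the matrix $\Gamma M$ is symmetric. Define a symmetric matrix $X$ by
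$$X_{NN}=\Gamma^{1/2}M\Gamma^{-1/2},\qquad X_{YN}=L\Gamma^{-1/2},\qquad X_{Z\setminus Y,N}=0,$$
and let $X_{ZZ}$ be the adjacency matrix of the graph induced on $Z$. Then $X\in\mathcal Q_+(G)$.

Extend $z$ by zero. Since $\Gamma^{1/2}z=z$, induction and (7) show that $X^kz$ equals $\Gamma^{1/2}M^kz$ on $N$ and vanishes on $Z$. As $X$ is symmetric, the theorem follows. ∎

### C. A necessary number of leaders

**Theorem 6.** *For every $\Delta\ge3$ and $\gamma\in(0,1/2)$ there is $c>0$ such that whp $G=G_{n,\Delta}$ satisfies*
$$\ell_p(\mathcal Q_+(G))\ge cp\log n\quad\text{for all }2\le p\le n^\gamma,$$
*and $\ell_p(\mathcal Q_+(G))\ge cp$ for all $1\le p\le n$.*

The proof has three parts. We enlarge an arbitrary leader set to a set $Z$ whose ports carry large disjoint trees. We show that Theorem 5 applies once these trees are joined to targets at a common distance. Finally, we find targets that each serve, on average, logarithmically many ports.

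For a leader set of size $m\geq1$, put $K=3(\Delta+1)/\varepsilon$ and let $t$ be the largest integer with
$$b^{t+1}Km\le\eta n.$$
We assume $m\le c_0n$ for a small constant $c_0$. Then $t$ is large and $t=\Theta(\log(n/m))$.

Suppose (R3) holds and $|Z|\ge m$. The balls around $Z$ exceed size $n/2$ after $O(\log(n/m))$ steps. Their complements then shrink by a factor of at least $1+\alpha$ per step, because $B_1(V\setminus B_{i+1}(Z))\subseteq V\setminus B_i(Z)$. Hence there is an integer constant $C_1\ge2$ such that, with $\kappa=C_1t$,
$$|V\setminus B_\kappa(Z)|\le m^3/n^2. \tag{10}$$
We take $c_0$ small enough that $t\ge4$ and $\kappa b^{\lceil t/2\rceil}\le b^t/4$.

Now let $Z$ be an *ordered* vertex set. The *level* of $v$ is $d(Z,v)$, and its *owner* is the first of its nearest vertices in $Z$. All vertices on a shortest path from $v$ to its owner have that same owner. Join each $v\notin Z$ to its smallest-numbered neighbour of lower level with the same owner. This defines a forest $T$ rooted at $Z$.

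A vertex of level $t$ is *branched* if its $T$-ancestor at level $\lceil t/2\rceil$ has more than $\kappa$ descendants at level $t$. An *exit* is a half-edge at a vertex of level $t$ that does not lead to level $t-1$. For a port $a$, let $\Sigma_a$ be the set of exits at the branched $T$-descendants of $a$.

**Definition 2.** An ordered set $Z$ with $m\le|Z|\le Km$ is an *$m$-frame* if:

- each vertex of $Z$ has either no neighbours outside $Z$, or exactly $b$, all of which are its children in $T$;
- $|\Sigma_a|\ge b^t/2$ for every port $a$.

In a frame, we give the smallest-numbered child of each vertex of $Z$ the sign $-1$, and all other ports the sign $+1$.

**Lemma 7.** *If $G$ is connected, $\Delta$-regular and satisfies (3), then every set $V_L$ of size $1\le m\le c_0n$ is contained in an $m$-frame.*

**Proof.** Among the sets $A\supseteq V_L$ with $|A|\le Km$, choose one that minimizes
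$$\Phi(A)=|B_{t+1}(A)|-(1-2\varepsilon)b^{t+1}|A|.$$
By (3),
$$\varepsilon b^{t+1}|A|\le\Phi(A)\le\Phi(V_L)\le3b^{t+1}m.$$
Hence $Z=B_1(A)$ has at most $Km$ vertices.

For $y\in Z\setminus A$, put $R_y=B_{t+1}(y)\setminus B_{t+1}(A)$. These are the vertices of level $t+1$ that have $y$ as a nearest vertex in $Z$. Since $y$ has a neighbour in $A$, we have $|R_y|\le b^{t+1}$.

For nonempty $Y'\subseteq Z\setminus A$, the inequality $\Phi(A\cup Y')\ge\Phi(A)$ gives
$$\Big|\bigcup_{y\in Y'}R_y\Big|\ge(1-2\varepsilon)b^{t+1}|Y'|.$$
At least $(1-4\varepsilon)b^{t+1}|Y'|$ vertices therefore lie in exactly one of these sets. So some $y\in Y'$ has at least $(1-4\varepsilon)b^{t+1}$ vertices that it shares with no other member of $Y'$.

Starting from $Y'=Z\setminus A$, repeatedly remove such a $y$ and place it after all vertices that remain. Place the vertices of $A$ anywhere. In this ordering, each $y\in Z\setminus A$ owns at least
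$$(1-4\varepsilon)b^{t+1}=b^{t+1}-b^t/4$$
vertices of level $t+1$.

The vertex $y$ has at most $b$ children, each with at most $b^t$ descendants at that level. It must therefore have exactly $b$ children, each with at least $3b^t/4$ such descendants. Vertices of $A$ have no neighbours outside $Z$, so the first property of a frame holds.

Each port thus has at least $3b^t/4$ exits at its descendants. At most $\kappa b^{\lceil t/2\rceil}\le b^t/4$ of these lie at unbranched vertices. This proves the second property. ∎

**Definition 3.** A *cover of height $h$* of a frame, where $0\le h\le t$, is a signed forest in $G$ of depth $h$ such that:

- its roots have distance at least $t+h$ from $Z$, and its vertices of depth less than $h$ lie outside $B_t(Z)$;
- its vertices of depth $h$ consist of one branched $T$-descendant $v_a$ of each port $a$, and $v_a$ has the sign of $a$.

Every $m$-frame has a cover of height zero with at most $bKm$ trees: take one isolated vertex $v_a$ for each port.

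**Lemma 8.** *Let $G$ be $\Delta$-regular and satisfy (R3). If an $m$-frame $Z$ has a cover with $\sigma$ trees, then no subset of $Z$ is $p$-universal for $\mathcal Q_+(G)$ when $p\ge\sigma+\lfloor m^3/n^2\rfloor$.*

**Proof.** Put $D=t+h$. We extend the cover to a forest as in Theorem 5.

For each port $a$, add the $T$-path from $v_a$ to $a$. This gives $a$ depth $D-1$. Since $v_a$ is branched, there is a set $\Theta_a$ of $\kappa$ other vertices of level $t$ with the same $T$-ancestor at level $\lceil t/2\rceil$. Add the $T$-paths that join them to the first path.

These additions lie in the $T$-subtree of $a$, so they are disjoint for different ports. A vertex of $\Theta_a$ that branches off at level $i\ge t/2$ gets depth $h+2(t-i)\le D$, and it is a leaf of the current forest. Let $N_0$ consist of all current vertices outside the sets $\Theta_a$. Then (c) holds, with $v_a$ as the required ancestor. Condition (b) follows from the definition of a frame.

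Next, make each unused vertex of level greater than $\kappa$ a new root of sign $+1$. By (10), there are at most $m^3/n^2$ of these, and their distance from $Z$ exceeds $\kappa\ge D$.

Finally, attach each remaining vertex outside $Z$ to its $T$-parent, in order of increasing level. This is possible because all vertices of level one are already present. By induction, a vertex of level $j\le\kappa$ has depth at most $D+j-1$. Hence (a) holds, and Theorem 5 gives a solution of (1) whose support has size at most $p$. ∎

**Lemma 9.** *Fix $\gamma\in(0,1/2)$. There is $C_2$ such that whp in $G_{n,\Delta}$, for all $1\le m\le n^\gamma\log n$, every $m$-frame has a cover with at most $2+C_2m/\log n$ trees.*

**Proof.** Fix $m$ and an ordered set $Z$. In the pairing model, reveal all pairs that meet $B_{t-1}(Z)$. This determines $T$ up to level $t$, the sets $\Sigma_a$, and whether $Z$ is an $m$-frame. Suppose that it is.

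All exits are still free, and $|B_t(Z)|\le n/4$. Moreover, $|\Sigma_a|\ge\beta n/m$, where $\beta=\eta/(2b^2K)$. Put
$$\nu=\tfrac13\big(\tfrac12-\gamma\big),\qquad\bar m=m\big\lceil\max\{2e\Delta/\beta,\ ebK\}\big\rceil.$$
Let $h$ be the largest integer with $3b^{h-1}\le\nu\log_2n$. For large $n$ we have $1\le h\le t$. Choose a constant $c_1\in(0,\nu]$ such that $\lceil c_1\log n\rceil\le\Delta b^{h-1}$ for large $n$.

*The trials.* We build the cover in at most $\lfloor n/\log^2n\rfloor$ trials. A vertex is *fresh* if it lies outside $B_t(Z)$ and no trial has yet touched it. In each trial, choose a sign that has $g\ge1$ uncovered ports, and put
$$k=\min\Big\{g,\ \Big\lceil\frac{c_1\log n}{\log(\bar m/g)}\Big\rceil\Big\}.$$
Since $\bar m/g\ge e$, we have $k\le\Delta b^{h-1}$. A trial has two phases and is abandoned as soon as a requirement fails.

1. Take a fresh vertex $s$ and explore from it to depth $h-1$. Require every revealed partner to lie at a fresh vertex.
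2. Reveal the partners of $k$ of the $\Delta b^{h-1}$ free half-edges at depth $h-1$. Require them to lie in the sets $\Sigma_a$ of $k$ different uncovered ports of the chosen sign.

A successful trial gives a tree covering those $k$ ports. Its root satisfies $d(s,Z)\ge t+h$, because $B_{h-1}(s)$ avoids $B_t(Z)$. Trees from different successful trials are disjoint.

*Probability of completion.* All trials together reveal $O(n/\log n)$ pairs, so more than $n/2$ vertices are always fresh. Each revealed partner lies in a given $\Sigma_a$ with conditional probability at most $|\Sigma_a|/n$. The probability that half of $\Sigma_a$ is ever used is therefore at most
$$\big(O(1/\log n)\big)^{|\Sigma_a|/2}\le e^{-\sqrt n}.$$

As long as this has happened for no port, a trial succeeds with conditional probability at least
$$2^{-3b^{h-1}}\prod_{i=0}^{k-1}\frac{(g-i)\beta}{2\Delta m}\ \ge\ n^{-\nu}\Big(\frac g{\bar m}\Big)^k\ \ge\ \frac{n^{-2\nu}}{\bar m}\ \ge\ n^{-1/2}.$$
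Here we used $g(g-1)\cdots(g-k+1)\ge(g/e)^k$.

At most $bKm=o(\sqrt n/\log^2n)$ successes are needed. By the Chernoff bound, the procedure fails with probability at most $\exp(-\Omega(\sqrt n/\log^2n))$. There are only $\exp(O(n^\gamma\log^2n))$ choices of $m$ and the ordered set $Z$. Hence whp it succeeds for all frames.

*Number of trees.* For a given sign, every success except the last satisfies
$$c_1\log n\le k\log(\bar m/g)\le\sum_{i=g-k+1}^{g}\log(\bar m/i).$$
The ranges of summation are disjoint, and $\sum_{i=1}^{\bar m}\log(\bar m/i)\le\bar m$. The two signs together therefore use at most $2+2\bar m/(c_1\log n)$ trees. Fact (R1) completes the proof. ∎

**Proof of Theorem 6.** Assume (R3) and the conclusions of Lemmas 3 and 9. The empty leader set is never $p$-universal, so let $|V_L|=m\ge1$.

If $m\le c_0n$, then $V_L$ lies in an $m$-frame by Lemma 7. Lemma 8, applied to a cover of height zero, shows that $V_L$ is not $p$-universal when $p\ge(bK+1)m$. Thus
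$$\ell_p(\mathcal Q_+(G))\ge\min\{c_0n,\ p/(bK+1)\},$$
which is the linear bound.

Now let $2\le p\le n^\gamma$ and $m\le cp\log n$, where $c<\min\{1,1/(2C_2)\}$. By Lemma 9, the frame has a cover with fewer than $2+p/2\le p+1$ trees, hence with at most $p$. Also $m^3<n^2$ for large $n$. By Lemma 8, $V_L$ is not $p$-universal. ∎

### D. Leader selection and consequences

Theorems 1 and 6 give the following answer to Problem 1.

**Corollary 10.** *Fix $\Delta\ge3$ and $\gamma\in(0,1/2)$. Whp $G=G_{n,\Delta}$ satisfies*
$$\ell_p(\mathcal Q_s)=\Theta(p\log n)$$
*simultaneously for all $2\le p\le n^\gamma$ and all classes $\mathcal Q_+(G)\subseteq\mathcal Q_s\subseteq\mathcal Q(G)$. This includes $\mathcal Q_d(G)$. The constants depend only on $\Delta$ and $\gamma$.*

In the same range, a simple procedure solves Problem 2.

**Algorithm 1.** Order the vertices uniformly at random. To serve up to $p$ targets, take the first $m(p)$ vertices as leaders.

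By Theorem 1 and (4), whp a single ordering works for all $p$ at once. The procedure inspects neither the edges nor the weights. In the range of Corollary 10, optimizing the placement can save only a constant factor.

We close with three consequences for $G_{n,\Delta}$, each valid whp.

*Laplacian dynamics.* The same bounds hold for in-degree Laplacians with positive, not necessarily symmetric, weights. The upper bound is immediate. For the lower bounds, let $X\in\mathcal Q_+(G)$ and $z$ satisfy (1). By the Perron–Frobenius theorem, $Xw=\mu w$ for some $w>0$. With $W=\operatorname{diag}(w)$, the matrix $W^{-1}(X-\mu I)W$ has positive edge entries and zero row sums. It satisfies (1) with $Wz$ in place of $z$.

*Sparse initial states.* Condition (1) says that the solution of $\dot x=X^Tx$ starting at $z$ vanishes on $V_L$. The class $\mathcal Q(G)$ is closed under transposition. Thus sensors on $V_L$ distinguish all initial states with at most $k$ nonzero entries, for each $X\in\mathcal Q(G)$, exactly when $V_L$ is $2k$-universal. For $2\le2k\le n^\gamma$, the optimal number of sensors is $\Theta(k\log n)$.

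*Metric dimension.* A vertex that resolves $\{u,v\}$ has different distances to $u$ and $v$. The proof of Theorem 1 therefore gives $O(\log n)$ vertices whose distances distinguish all pairs. Conversely, any set with this property is 2-universal for $\mathcal Q_d(G)$, by the argument of Lemma 2. Hence the metric dimension is $\Theta(\log n)$.

## V. Conclusions

In almost every regular network of fixed degree at least three, one set of $O(p\log(en/p))$ leaders controls any $p$ agents, for all nonzero weights. This order is optimal for $2\le p\le n^\gamma$ with $\gamma<1/2$ fixed, and also when $p$ is a positive fraction of $n$. The upper bound holds because a positive fraction of the network has a unique shortest path to any given small set. The lower bounds rest on a construction that turns suitably arranged ties between shortest paths into exact loss of target controllability.

For intermediate $p$, the bounds proved here differ by a factor $\log(en/p)$. Closing this gap remains open, as do the optimal constants and the extension to directed graphs and to graphs with unequal degrees.
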